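\documentclass[11pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,bm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\defeq}{\triangleq}
\newcommand{\ls}{\limsup_{i\to\infty}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cX}{\mathcal{X}}
\allowdisplaybreaks

\begin{document}
\title{Performance of Asynchronous Adaptive Networks:\\
A Short Proof by Consensus of Second Moments}
\author{Claude}
\date{Autonomous unpublished manuscript}
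\maketitle

\begin{abstract}
Zhao and Sayed showed that all agents of a diffusion network with random
step-sizes, links, and combination weights attain the same steady-state
mean-square deviation, to first order in the step-size parameter $\nu$, and
they found its value. Their proof couples the algorithm to a linear model and
then extracts the dominant part of a large inverse matrix. We give a short,
self-contained proof under the same assumptions. The $N^2$ cross-moment
matrices of the agents' errors obey a deterministic consensus recursion with a
small input. They are therefore nearly equal, and one weighted average of the
recursion identifies their common value. The argument recovers the covariance,
mean-square deviation, and agreement results with remainders at least as small
as the original ones. It improves the agreement bound to $O(\nu^2)$ for every
admissible noise model, and the remainder in the convergence rate from
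$O(\nu^{1+1/N^2})$ to $O(\nu^2)$.
\end{abstract}

\section{Introduction}

In \cite{ZS1,ZS2}, Zhao and Sayed studied $N$ agents that seek a common
minimizer $w^o$ by stochastic-gradient steps and local averaging, while the
step-sizes and averaging weights vary at random. Stability was established in
\cite{ZS1}. The performance analysis in \cite{ZS2} then settled three questions:
\begin{itemize}
\item How far from $w^o$ do the agents end up?
\item How far from one another do they end up?
\item How quickly do the transients die out?
\end{itemize}
Its main theorem \cite[Thm.~4]{ZS2} says that, for a linearized ``long-term''
model of the errors, all blocks of the steady-state covariance matrix equal one
matrix $Z$ to first order. For the actual iterates $\bm w_{k,i}$, this leads to
\cite[Cors.~2 and~3]{ZS2}
\begin{align}
\E\|w^o-\bm w_{k,i}\|^2&=\tfrac14\Tr(H^{-1}R)+O(\nu^{1+\gamma_o})
\label{eq:intro1}\\
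\E\|\bm w_{k,i}-\bm w_{\ell,i}\|^2&=O(\nu^{1+\gamma_o'})
\label{eq:intro2}
\end{align}
as $i\to\infty$. Here $H$ and $R$ are weighted sums of the Hessians and noise
covariances, and the positive exponents $\gamma_o,\gamma_o'$ are given in
\eqref{eq:gammas}.

The derivation in \cite{ZS2} bounds the gap between the trajectories of the
algorithm and of the long-term model. It vectorizes the covariance of that model
with block Kronecker products, and approximates the inverse of a matrix of order
$4M^2N^2$ through a Jordan decomposition and a Schur complement, where $M$ is the
dimension of $w^o$. The result is then transferred back to the algorithm.

Our proof needs none of these steps. A random combination step does not, in
general, preserve any fixed weighted average of the iterates. It does preserve a
fixed weighted average of their \emph{second moments}, on which it acts as an
ordinary consensus step over pairs of agents. The adaptation step changes these
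moments by only $O(\nu^2)$, so they agree within $O(\nu^2)$, and this already
gives \eqref{eq:intro2}. Averaging their recursion removes the combination step
and gives \eqref{eq:intro1}. The reasoning applies directly to the nonlinear
algorithm, and it applies unchanged to the long-term model. Beyond elementary
inequalities it uses only the Perron--Frobenius theorem.

Several ingredients come from earlier work. The model, the linear covariance
recursion, and the limiting expressions are those of \cite{ZS1,ZS2}. Our
Lemma~\ref{lem:fourth} is the fourth-moment bound of \cite{ZS1}, which we prove
again by the standard method (see also \cite{Sayed14}). Splitting a perturbed
consensus recursion into an average and a disagreement goes back at least to
\cite{TBA86}, and is applied to the iterates of synchronous adaptive networks in
\cite{CS15}. The Perron vector of $\E(\bm A_i\otimes\bm A_i)$ was used in
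\cite{TJ10} to compute the variance of a random consensus value. Bounding a
Taylor remainder inside the moment equation is familiar from single-agent
stochastic gradient descent \cite{DDB20}. What we add is the use of the consensus
argument on the second moments, in Lemma~\ref{lem:core}.

Among later treatments, \cite{SZ15} surveys the asynchronous results and
\cite{RYS25} treats partial participation with local updates. The Markov chain
analysis in \cite{VMD26} gives first-order covariance expansions and allows
distinct local minimizers, but it requires a deterministic step-size, a fixed
symmetric combination matrix, and i.i.d.\ noise. Random stochastic matrices are
allowed in \cite{MBF14}, which proves, for decreasing step-sizes, a central limit
theorem and a disagreement bound analogous to Corollary~\ref{cor:agree}. Neither
of the last two settings contains that of \cite{ZS2}. The body of this paper
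presents the results and the central argument; the appendices contain the
remaining proofs.

\emph{Notation}: Random quantities are set in boldface. The transpose and
conjugate transpose are $(\cdot)^\T$ and $(\cdot)^*$, the Euclidean and spectral
norms are $\|\cdot\|$, the spectral radius is $\rho(\cdot)$, and $\one$ is the
all-ones vector. The \emph{extension} of $w\in\mathbb C^M$ is
$\underline w=\mathrm{col}\{w,(w^*)^\T\}$, so that $\|\underline w\|^2=2\|w\|^2$.
A \emph{block matrix} $\cX=[X_{k\ell}]$ has $N\times N$ blocks of size
$2M\times2M$. We write $\|\cX\|_b\defeq\max_{k,\ell}\|X_{k\ell}\|$, and use the
same symbol for the induced norm of a linear map on block matrices. A single
$2M\times2M$ matrix $X$ is identified with the block matrix whose blocks all
equal $X$.

\section{Network Model and Error Dynamics}

For $i\ge1$, agent $k$ runs the asynchronous diffusion strategy
\begin{equation}\label{eq:alg}
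\bm\psi_{k,i}=\bm w_{k,i-1}-\bm\mu_k(i)\,
\widehat{\nabla_{w^*}J_k}(\bm w_{k,i-1}),\qquad
\bm w_{k,i}=\sum_{m=1}^N\bm a_{mk}(i)\,\bm\psi_{m,i}.
\end{equation}
Let $\bm x_{k,i}$ be the extension of the error $w^o-\bm w_{k,i}$, and let
$\bm v_{k,i}$ be the extension of the gradient noise
$\widehat{\nabla_{w^*}J_k}(\bm w_{k,i-1})-\nabla_{w^*}J_k(\bm w_{k,i-1})$.
The history up to time $i$ is denoted by $\F_i$. Initial conditions have finite
fourth moments.

\subsection{Modeling Assumptions}

The following are the hypotheses of \cite{ZS2}, including those it takes from
\cite{ZS1}.

\begin{assumption}[Cost functions]\label{as:cost}
The costs $J_k:\mathbb C^M\to\mathbb R$ are twice differentiable and share the
minimizer $w^o$. The complex Hessian $\nabla^2J_k(w)$, a Hermitian matrix of
order $2M$, has its eigenvalues in
$[\lambda_{k,\min},\lambda_{k,\max}]\subset(0,\infty)$. With
$H_k\defeq\nabla^2J_k(w^o)$,
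\begin{equation}\label{eq:lip}
\|\nabla^2J_k(w)-H_k\|\le\tau\|\underline w-\underline w^o\|.
\end{equation}
\end{assumption}

It is enough to assume \eqref{eq:lip} near $w^o$: the Hessians are bounded, so it
then holds everywhere with a larger $\tau$.

\begin{assumption}[Asynchronous network]\label{as:net}
The step-sizes $\bm\mu_k(i)$ are nonnegative and bounded. The matrix
$\bm A_i=[\bm a_{mk}(i)]$ is left-stochastic, i.e., nonnegative with
$\one^\T\bm A_i=\one^\T$. The vector of step-sizes at time $i$, the matrix
$\bm A_i$, and the pair $(\F_{i-1},\{\bm v_{k,i}\}_k)$ are mutually independent.
The moments $\bar\mu_k^{(n)}\defeq\E[\bm\mu_k(i)^n]$ for $n=1,2,4$, the moments
$\E[\bm\mu_k(i)\bm\mu_\ell(i)]$, and
\begin{equation}
\bar A\defeq\E\bm A_i,\qquad T\defeq\E(\bm A_i\otimes\bm A_i)
\end{equation}
do not depend on $i$. The means $\bar\mu_k\defeq\bar\mu_k^{(1)}$ are positive,
with $\max_k\bar\mu_k\le\kappa\min_k\bar\mu_k$. The matrix $T$ is primitive, i.e.,
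some power of it has only positive entries.
\end{assumption}

\begin{assumption}[Gradient noise]\label{as:noise}
Given $\F_{i-1}$, the vectors $\bm v_{k,i}$ have zero mean, are uncorrelated
across agents, and have covariances $R_{k,i}(\bm w_{k,i-1})$. For some
$0<\gamma_v\le4$,
\begin{align}
\E[\|\bm v_{k,i}\|^4\mid\F_{i-1}]
&\le\alpha^2\|\bm x_{k,i-1}\|^4+4\sigma_v^4\label{eq:noise4}\\
\|R_{k,i}(\bm w_{k,i-1})-R_{k,i}(w^o)\|
&\le\kappa_v\Big(\sum_\ell\|w^o-\bm w_{\ell,i-1}\|^2\Big)^{\gamma_v/2}
\label{eq:noiselip}
\end{align}
with $\alpha,\sigma_v,\kappa_v\ge0$, and the limits
$R_k\defeq\lim_{i\to\infty}R_{k,i}(w^o)$ exist.
\end{assumption}

\begin{assumption}[Step-size range]\label{as:small}
\begin{equation}\label{eq:nu}
\nu\defeq\max_k\frac{\sqrt{\bar\mu_k^{(4)}}}{\bar\mu_k}
<\min_k\frac{\lambda_{k,\min}}{3\lambda_{k,\max}^2+4\alpha}<1.
\end{equation}
\end{assumption}

These assumptions are in force throughout. Constants in $O(\cdot)$ may depend on
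$M$, $N$, $\kappa$, $T$, and the quantities in Assumptions~\ref{as:cost}
and~\ref{as:noise}. They do not depend on $i$, on the initial conditions, or
otherwise on the law of the step-sizes. We set
\begin{equation}\label{eq:gammas}
\gamma_o\defeq\tfrac12\min\{1,\gamma_v\},\qquad
\gamma_o'\defeq\tfrac12\min\{2,\gamma_v\},\qquad
\delta\defeq\min_k\bar\mu_k\lambda_{k,\min}.
\end{equation}
By the Cauchy--Schwarz inequality and \eqref{eq:nu},
\begin{equation}\label{eq:mom}
\bar\mu_k^2\le\bar\mu_k^{(2)}\le\sqrt{\bar\mu_k^{(4)}}\le\nu\bar\mu_k.
\end{equation}
Thus $\bar\mu_k\le\nu$ and $\delta\le\bar\mu_k\lambda_{k,\min}<1/3$. Using also the
bound $\kappa$, we have
\begin{equation}\label{eq:orders}
\delta=O(\nu),\qquad\bar\mu_k=O(\delta),\qquad
\E[\bm\mu_k(i)\bm\mu_\ell(i)]=O(\delta\nu).
\end{equation}
When the step-sizes are $\nu$ times fixed random variables, $\delta$ is simply a
constant multiple of $\nu$. We shall repeatedly use the fact that, for
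nonnegative real sequences,
\begin{equation}\label{eq:scalar}
u_i\le(1-\delta)u_{i-1}+b_i\ \text{ for all }i
\quad\Longrightarrow\quad\ls u_i\le\delta^{-1}\ls b_i.
\end{equation}

\subsection{Error Recursion}

The gradient of $J_k$ vanishes at $w^o$. Integrating the Hessian from $w^o$ to
$\bm w_{k,i-1}$ therefore turns \eqref{eq:alg} into
\begin{equation}\label{eq:err}
\bm y_{k,i}=[I-\bm\mu_k(i)\bm H_{k,i-1}]\bm x_{k,i-1}+\bm\mu_k(i)\bm v_{k,i},
\qquad\bm x_{k,i}=\sum_m\bm a_{mk}(i)\bm y_{m,i}
\end{equation}
where $\bm H_{k,i-1}\defeq\int_0^1\nabla^2J_k(w^o+t(\bm w_{k,i-1}-w^o))\,dt$. This
matrix is Hermitian, and Assumption~\ref{as:cost} gives
\begin{equation}\label{eq:hess}
\lambda_{k,\min}I\le\bm H_{k,i-1}\le\lambda_{k,\max}I,\qquad
\|\bm H_{k,i-1}-H_k\|\le\tau\|\bm x_{k,i-1}\|.
\end{equation}
For $\mu\ge0$ and any Hermitian $G$ with eigenvalues in
$[\lambda_{k,\min},\lambda_{k,\max}]$,
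\begin{equation}\label{eq:s}
\|I-\mu G\|^2\le s_k(\mu)\defeq1-2\lambda_{k,\min}\mu+\lambda_{k,\max}^2\mu^2.
\end{equation}

\begin{lemma}[Fourth moments]\label{lem:fourth}
The numbers $q_i\defeq\max_k\E\|\bm x_{k,i}\|^4$ are finite, and
$\ls q_i=O(\nu^2)$.
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{app:fourth}.
\end{IEEEproof}

The long-term model of \cite{ZS2} is recursion \eqref{eq:err} with $H_k$ in place
of $\bm H_{k,i-1}$, driven by the same step-sizes, weights, and noise vectors
$\bm v_{k,i}$. We denote its state by $\bm x_{k,i}'$. It plays no part in our
analysis of \eqref{eq:alg}; we include it because \cite[Thm.~4]{ZS2} is stated
for it.

\subsection{Second-Moment Recursion}

Collect the second moments in the block matrices
$\cS_i\defeq[\E\,\bm x_{k,i}\bm x_{\ell,i}^*]$ and
$\cS_i'\defeq[\E\,\bm x_{k,i}'\bm x_{\ell,i}'^*]$. The combination and adaptation
steps are represented by two deterministic linear maps:
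\begin{align}
[\cC\cX]_{k\ell}&\defeq\sum_{m,n}\E[\bm a_{mk}(i)\bm a_{n\ell}(i)]\,X_{mn}
\label{eq:C}\\
[\cG\cX]_{k\ell}&\defeq
\E\big[(I-\bm\mu_k(i)H_k)X_{k\ell}(I-\bm\mu_\ell(i)H_\ell)\big]\label{eq:G1}\\
&=X_{k\ell}-\bar\mu_kH_kX_{k\ell}-\bar\mu_\ell X_{k\ell}H_\ell
+\E[\bm\mu_k(i)\bm\mu_\ell(i)]H_kX_{k\ell}H_\ell.\label{eq:G2}
\end{align}
The noise is represented by the block diagonal matrix
$\cQ\defeq\mathrm{diag}\{\bar\mu_k^{(2)}R_k\}$. We have
\begin{equation}\label{eq:norms}
\|\cC\|_b\le1,\qquad\|\cG\|_b\le1-\delta,\qquad
\|\cG-I\|_b=O(\delta),\qquad\|\cQ\|_b=O(\delta\nu).
\end{equation}
The first bound holds because \eqref{eq:C} is a convex combination. For the
second, \eqref{eq:nu} and \eqref{eq:mom} give
$\E\,s_k(\bm\mu_k(i))\le1-\bar\mu_k\lambda_{k,\min}\le1-\delta$; now apply
\eqref{eq:s} and the Cauchy--Schwarz inequality to \eqref{eq:G1}. The last two
follow from \eqref{eq:G2} and \eqref{eq:orders}.

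\begin{lemma}[Second-moment recursion]\label{lem:rec}
The second moments of the actual errors satisfy
\begin{equation}\label{eq:rec}
\cS_i=\cC(\cG\cS_{i-1}+\cQ+\cE_i),\qquad\ls\|\cE_i\|_b=O(\delta\nu^{1+\gamma})
\end{equation}
with $\gamma=\gamma_o$. The sequence $\cS_i'$ satisfies a recursion of the same
form with $\gamma=\gamma_o'$.
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{app:rec}.
\end{IEEEproof}

\section{Steady-State Performance}

\subsection{Perron Averaging}

Index the rows and columns of $T$ by pairs of agents. The coefficient in
\eqref{eq:C} is then the entry of $T$ in row $(m,n)$ and column $(k,\ell)$. Since
$T$ is primitive and left-stochastic, the Perron--Frobenius theorem
\cite[Ch.~8]{HJ} states that there is a unique vector $p=(p_{k\ell})$ with $Tp=p$
and $\one^\T p=1$, that its entries are positive, and that
$T^j-p\one^\T=O(\theta^j)$ for some $0<\theta<1$. Hence the average
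\begin{equation}
\cP\cX\defeq\sum_{k,\ell}p_{k\ell}X_{k\ell}
\end{equation}
satisfies
\begin{equation}\label{eq:PF}
\|\cP\|_b\le1,\qquad\cP\cC=\cP,\qquad\|\cC^j-\cP\|_b=O(\theta^j).
\end{equation}

Both marginals of $p$ equal the Perron vector $\bar p$ of $\bar A$. Indeed, for
$W=I_N\otimes\one^\T$ or $W=\one^\T\otimes I_N$, we have
$W(\bm A_i\otimes\bm A_i)=\bm A_iW$, and so $WT^j=\bar A^jW$. This shows that
$\bar A$ is primitive and that it fixes the probability vector $Wp$.

For a single matrix $X$, let $F(X)\defeq\cP\cG X$, and put
\begin{equation}\label{eq:HR}
H\defeq\sum_k\bar p_k\bar\mu_kH_k\ge\delta I,\qquad
R\defeq\cP\cQ=\sum_kp_{kk}\bar\mu_k^{(2)}R_k.
\end{equation}
From \eqref{eq:norms}, and by averaging \eqref{eq:G2}, we get
\begin{equation}\label{eq:F}
\|F(X)\|\le(1-\delta)\|X\|,\qquad F(X)=X-HX-XH+O(\delta\nu)\|X\|.
\end{equation}
In particular, the equation
\begin{equation}\label{eq:Z}
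Z=F(Z)+R
\end{equation}
has a unique solution, and $\|Z\|\le\|R\|/\delta=O(\nu)$. In vectorized form, the
map $F$ is the matrix of that name in \cite{ZS2}. The matrices $H$, $R$, and $Z$
are exactly those of \cite{ZS2}.

\subsection{Consensus of Second Moments}

The next lemma is the central step. It replaces the low-rank factorization of
\cite{ZS2}.

\begin{lemma}[Consensus of second moments]\label{lem:core}
If a sequence of block matrices $\cS_i$ satisfies \eqref{eq:rec} with
$0<\gamma\le1$, then
\begin{align}
\ls\|\cS_i-\cP\cS_i\|_b&=O(\delta\nu)\label{eq:spread}\\
\ls\|\cS_i-Z\|_b&=O(\nu^{1+\gamma}).\label{eq:value}
\end{align}
\end{lemma}
\begin{IEEEproof}
\emph{The blocks are small.} By \eqref{eq:norms},
$\|\cS_i\|_b\le(1-\delta)\|\cS_{i-1}\|_b+\|\cQ+\cE_i\|_b$. Hence
$\ls\|\cS_i\|_b=O(\nu)$ by \eqref{eq:scalar}.

\emph{The blocks agree.} Write \eqref{eq:rec} as a consensus recursion with an
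input:
\begin{equation}
\cS_i=\cC(\cS_{i-1}+\cU_i),\qquad\cU_i\defeq(\cG-I)\cS_{i-1}+\cQ+\cE_i.
\end{equation}
The first step and \eqref{eq:norms} give $\ls\|\cU_i\|_b=O(\delta\nu)$. Iterating
and using $\cP\cC=\cP$, we find
\begin{equation}
\cS_i-\cP\cS_i=(\cC^i-\cP)\cS_0+\sum_{j=1}^i(\cC^j-\cP)\,\cU_{i+1-j}.
\end{equation}
Since $\|\cC^j-\cP\|_b=O(\theta^j)$ is summable, \eqref{eq:spread} follows.

\emph{Their common value is close to $Z$.} Let $X_i\defeq\cP\cS_i$. Then
\begin{align}
X_i-Z&\stackrel{(a)}{=}\cP\cG\cS_{i-1}-F(Z)+\cP\cE_i\nonumber\\
&\stackrel{(b)}{=}F(X_{i-1}-Z)+\cP(\cG-I)(\cS_{i-1}-X_{i-1})+\cP\cE_i
\end{align}
where (a) applies $\cP$ to \eqref{eq:rec} and subtracts \eqref{eq:Z}, and (b) uses
$\cP(\cS_{i-1}-X_{i-1})=0$. The map $F$ contracts by $1-\delta$, so
\eqref{eq:scalar}, \eqref{eq:norms}, and \eqref{eq:spread} give
\begin{equation}
\ls\|X_i-Z\|\le\delta^{-1}\big[O(\delta)\,O(\delta\nu)+O(\delta\nu^{1+\gamma})\big]
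=O(\nu^{1+\gamma}).
\end{equation}
Together with \eqref{eq:spread}, this proves \eqref{eq:value}.
\end{IEEEproof}

\begin{theorem}[Steady-state error covariance]\label{thm:main}
For all agents $k$ and $\ell$,
\begin{align}
\ls\|\E\,\bm x_{k,i}'\bm x_{\ell,i}'^*-Z\|&=O(\nu^{1+\gamma_o'})
\label{eq:main1}\\
\ls\|\E\,\bm x_{k,i}\bm x_{\ell,i}^*-Z\|&=O(\nu^{1+\gamma_o}).
\label{eq:main2}
\end{align}
\end{theorem}
\begin{IEEEproof}
Apply \eqref{eq:value} to the two recursions of Lemma~\ref{lem:rec}.
\end{IEEEproof}

Result \eqref{eq:main1} is \cite[Thm.~4 and Cor.~1]{ZS2}, and \eqref{eq:main2} is
its counterpart for the algorithm itself. The statements in \cite{ZS2} are written
with limits. Bounding the upper limit of the deviation gives the same estimates
for those limits, and avoids presupposing that they exist.

\subsection{Mean-Square Deviation and Agreement}

\begin{corollary}[Mean-square deviation]\label{cor:msd}
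For every agent $k$,
\begin{equation}\label{eq:msd}
\ls\Big|\,\E\|w^o-\bm w_{k,i}\|^2-\tfrac14\Tr(H^{-1}R)\Big|=O(\nu^{1+\gamma_o}).
\end{equation}
The same estimate holds for the average of $\E\|w^o-\bm w_{k,i}\|^2$ over the
network.
\end{corollary}
\begin{IEEEproof}
By \eqref{eq:F} and \eqref{eq:Z}, $HZ+ZH=R+O(\delta\nu^2)$. Multiply by $H^{-1}$,
whose norm is at most $1/\delta$, and take traces:
\begin{equation}\label{eq:trace}
2\Tr(Z)=\Tr(H^{-1}R)+O(\nu^2).
\end{equation}
Since $\E\|w^o-\bm w_{k,i}\|^2=\frac12\Tr(\E\,\bm x_{k,i}\bm x_{k,i}^*)$, the claim
follows from \eqref{eq:main2}.
\end{IEEEproof}

This is \cite[Cor.~2]{ZS2}. The trace $\Tr(H^{-1}R)$ is $O(\nu)$. It is also at
least $\Tr(R)/\|H\|$, which is bounded below by a positive multiple of $\delta$ if
some $R_k\ne0$. In that case it dominates the remainder when the mean step-sizes
are proportional to $\nu$.

The alternative expression in \cite[Thm.~3]{ZS2} follows as well. It uses
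$\frac12\Tr(S_{kk})$ as the leading term in \eqref{eq:msd}, where $\cS=[S_{k\ell}]$
solves $\cS=\cC(\cG\cS+\cQ)$; the vector $z$ of \cite{ZS2} lists the entries of
$\cS$. Lemma~\ref{lem:core}, applied to the constant sequence $\cS$ with $\cE_i=0$
and $\gamma=1$, gives $S_{kk}=Z+O(\nu^2)$. By \eqref{eq:trace}, the two leading
terms differ by $O(\nu^2)$.

\begin{corollary}[Agreement]\label{cor:agree}
For all agents $k$ and $\ell$,
\begin{equation}
\ls\E\|\bm w_{k,i}-\bm w_{\ell,i}\|^2=O(\nu^2).
\end{equation}
\end{corollary}
\begin{IEEEproof}
In terms of the blocks of $\cS_i$, the expectation is
$\frac12\Tr(S_{kk}+S_{\ell\ell}-S_{k\ell}-S_{\ell k})$. It is unchanged when
$\cP\cS_i$ is subtracted from every block. Now use \eqref{eq:spread} and
$\delta=O(\nu)$.
\end{IEEEproof}

Since $\gamma_o'\le1$, this contains \cite[Cor.~3]{ZS2}, and it is stronger when
$\gamma_v<2$.

\section{Convergence Rate}

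The steady-state analysis is now complete. For the third question of the
introduction, the mean-square convergence rate is measured in \cite{ZS2} by the
spectral radius of a matrix $\mathcal F$, whose adjoint represents the map
$\cC\cG$ in \eqref{eq:rec}. Stability is immediate, since \eqref{eq:norms} gives
$\rho(\cC\cG)\le1-\delta$. Applying the argument of Lemma~\ref{lem:core} to an
eigenvector yields the rate itself.

\begin{theorem}[Mean-square convergence rate]\label{thm:rate}
\begin{equation}
\rho(\cC\cG)=1-2\lambda_{\min}(H)+O(\delta\nu)=[1-\lambda_{\min}(H)]^2+O(\nu^2).
\end{equation}
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:rate}.
\end{IEEEproof}

The corresponding remainder in \cite[Lemmas~4 and~5]{ZS2} is $O(\nu^{1+1/N^2})$.

\section{Conclusion}

The agents of an asynchronous diffusion network perform alike because their
second moments run a consensus iteration, which mixes much faster than adaptation
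can pull them apart. This view also explains the weights in \eqref{eq:HR}. To
first order, the curvature acts on one member of a pair of agents at a time, so
it is weighted by the marginals $\bar p_k$. The noise enters only at the pairs
$(k,k)$, so it is weighted by the diagonal entries $p_{kk}$.

\appendices

\section{Proof of Lemma~\ref{lem:fourth}}\label{app:fourth}

For any vectors $a$ and $b$, square
$\|a+b\|^2=\|a\|^2+2\,\mathrm{Re}(a^*b)+\|b\|^2$ and use $|a^*b|\le\|a\|\|b\|$ and
$2\|a\|\|b\|^3\le\|a\|^2\|b\|^2+\|b\|^4$. This gives
\begin{equation}\label{eq:quartic}
\|a+b\|^4\le\|a\|^4+4\|a\|^2\,\mathrm{Re}(a^*b)+8\|a\|^2\|b\|^2+3\|b\|^4.
\end{equation}
Fix $k$ and $i$, and suppose that $q=q_{i-1}$ is finite. Abbreviate
$\bm\mu=\bm\mu_k(i)$, $\bm s=s_k(\bm\mu)$, $\lambda=\lambda_{k,\min}$, and
$L=\lambda_{k,\max}$. By \eqref{eq:noise4} and the Cauchy--Schwarz inequality,
\begin{equation}
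\E\|\bm v_{k,i}\|^4\le\alpha^2q+4\sigma_v^4,\qquad
\E[\|\bm x_{k,i-1}\|^2\|\bm v_{k,i}\|^2]\le\alpha q+2\sigma_v^2\sqrt q.
\end{equation}
Apply \eqref{eq:quartic} to the two terms of $\bm y_{k,i}$ in \eqref{eq:err}. The
term linear in the noise has zero mean given $\F_{i-1}$ and $\bm\mu$. From
\eqref{eq:s} and the independence of $\bm\mu$, we obtain
\begin{equation}\label{eq:y4}
\E\|\bm y_{k,i}\|^4\le\E[\bm s^2+8\alpha\bm s\bm\mu^2+3\alpha^2\bm\mu^4]\,q
+16\sigma_v^2\,\E[\bm s\bm\mu^2]\sqrt q+12\sigma_v^4\bar\mu_k^{(4)}.
\end{equation}
With $\beta\defeq3L^2+4\alpha$, the coefficient of $q$ satisfies
\begin{align}
\E[\bm s^2+8\alpha\bm s\bm\mu^2+3\alpha^2\bm\mu^4]
&\stackrel{(a)}{\le}
1-4\lambda\bar\mu_k+2\beta\bar\mu_k^{(2)}+\beta^2\bar\mu_k^{(4)}\nonumber\\
&\stackrel{(b)}{\le}(1-\lambda\bar\mu_k)^2\le(1-\delta)^2
\end{align}
where (a) uses $\bm s\le1+L^2\bm\mu^2$ and
$\bm s^2\le1-4\lambda\bm\mu+6L^2\bm\mu^2+L^4\bm\mu^4$, and (b) uses \eqref{eq:mom}
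and $\beta\nu<\lambda$. By \eqref{eq:mom} and \eqref{eq:orders}, we also have
$\bar\mu_k^{(4)}=O(\delta^2\nu^2)$ and
$\E[\bm s\bm\mu^2]\le\bar\mu_k^{(2)}+L^2\bar\mu_k^{(4)}=O(\delta\nu)$. As
$1-\delta>2/3$, the right side of \eqref{eq:y4} is at most
$[(1-\delta)\sqrt q+O(\delta\nu)]^2$.

Finally, $\|\cdot\|^4$ is convex and $\bm A_i$ is independent of the vectors
$\bm y_{m,i}$, so $q_i\le\max_m\E\|\bm y_{m,i}\|^4$. Therefore
\begin{equation}
\sqrt{q_i}\le(1-\delta)\sqrt{q_{i-1}}+O(\delta\nu).
\end{equation}
Finiteness follows by induction, and \eqref{eq:scalar} gives
$\ls\sqrt{q_i}=O(\nu)$.

\section{Proof of Lemma~\ref{lem:rec}}\label{app:rec}

Because $\bm A_i$ is independent of the vectors $\bm y_{m,i}$, we have
$\cS_i=\cC[\E\,\bm y_{k,i}\bm y_{\ell,i}^*]$. Expand
$\bm y_{k,i}\bm y_{\ell,i}^*$ using \eqref{eq:err}. Given $\F_{i-1}$ and the
step-sizes, the terms linear in the noise have zero mean, and so does
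$\bm v_{k,i}\bm v_{\ell,i}^*$ for $k\ne\ell$. Omitting time indices, we get
\begin{align}
\E\,\bm y_k\bm y_\ell^*={}&\E\,\bm x_k\bm x_\ell^*
-\bar\mu_k\E[\bm H_k\bm x_k\bm x_\ell^*]
-\bar\mu_\ell\E[\bm x_k\bm x_\ell^*\bm H_\ell]
+\E[\bm\mu_k\bm\mu_\ell]\,\E[\bm H_k\bm x_k\bm x_\ell^*\bm H_\ell]\nonumber\\
&+1_{\{k=\ell\}}\,\bar\mu_k^{(2)}\,\E R_{k,i}(\bm w_{k,i-1}).
\end{align}
Two replacements turn the right side into $[\cG\cS_{i-1}+\cQ]_{k\ell}$, and we
define $\cE_i$ as the total error they cause.

First replace the random matrices $\bm H_k,\bm H_\ell$ by $H_k,H_\ell$. By
\eqref{eq:orders}, \eqref{eq:hess}, and H\"older's inequality, the error has norm
at most
\begin{equation}\label{eq:e1}
O(\delta)\,\E\big[\|\bm x_k\|^2\|\bm x_\ell\|+\|\bm x_k\|\|\bm x_\ell\|^2\big]
\le O(\delta)\,q_{i-1}^{3/4}.
\end{equation}
Next replace $\E R_{k,i}(\bm w_{k,i-1})$ by $R_k$. By \eqref{eq:noiselip} and
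Jensen's inequality, which applies since $\gamma_v\le4$, the error has norm at most
\begin{equation}\label{eq:e2}
O(\delta\nu)\big(q_{i-1}^{\gamma_v/4}+\|R_{k,i}(w^o)-R_k\|\big).
\end{equation}
By Lemma~\ref{lem:fourth}, the upper limits of \eqref{eq:e1} and \eqref{eq:e2} are
$O(\delta\nu^{3/2})$ and $O(\delta\nu^{1+\gamma_v/2})$. This proves \eqref{eq:rec}
with $\gamma=\gamma_o$.

For the long-term model the same expansion holds with the Hessians already
constant. Only the error \eqref{eq:e2} occurs, so we may take $\gamma=\gamma_o'$.

\section{Proof of Theorem~\ref{thm:rate}}\label{app:rate}

Put $r\defeq1-2\lambda_{\min}(H)$. Since $\|H\|=O(\delta)$, it suffices to show
that $\rho(\cC\cG)=r+O(\delta\nu)$. We may take $\delta$ below any fixed positive
constant. Otherwise $\delta\nu$ is bounded away from zero by \eqref{eq:orders}, and
the claim is trivial.

Let $\cK$ apply the map $X\mapsto X-HX-XH$ to every block. On single matrices,
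$\cK$ is self-adjoint for the trace inner product. Its $4M^2$ eigenvalues there are
the numbers $1-\lambda_a(H)-\lambda_b(H)$, of which $r$ is the largest. For
$0\le t\le1$, set $\cG_t\defeq(1-t)\cK+t\cG$. By \eqref{eq:norms} and \eqref{eq:F},
uniformly in $t$,
\begin{equation}\label{eq:Gt}
\|\cG_t-I\|_b=O(\delta),\qquad\cP\cG_tX=\cK X+O(\delta\nu)\|X\|.
\end{equation}

Suppose that $\cC\cG_t\cX=\zeta\cX$, with $\|\cX\|_b=1$ and
$|\zeta|\ge\theta_1\defeq(1+\theta)/2$. Let $X\defeq\cP\cX$ and
$\cU\defeq(\cG_t-I)\cX$. Iterating $\cX=\zeta^{-1}\cC(\cX+\cU)$, applying $I-\cP$,
and using \eqref{eq:PF}, we get
\begin{equation}
\cX-X=\sum_{j\ge1}\zeta^{-j}(\cC^j-\cP)\,\cU=O(\delta).
\end{equation}
Hence $\|X\|\ge1/2$ for small $\delta$. Applying $\cP$ to the eigenvalue equation
and using \eqref{eq:Gt} gives
\begin{equation}
\zeta X=\cP\cG_tX+\cP(\cG_t-I)(\cX-X)=\cK X+O(\delta\nu).
\end{equation}
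By self-adjointness, $\zeta$ is within $c\,\delta\nu$ of an eigenvalue of $\cK$,
for a constant $c$ independent of $t$.

Let $D$ be the union of the $4M^2$ closed discs of radius $c\,\delta\nu$ around
these eigenvalues. We have shown that the spectrum of $\cC\cG_t$ lies in
$D\cup\{|\zeta|\le\theta_1\}$ for every $t$. The two sets are disjoint for small
$\delta$, because $D$ lies within $O(\delta)$ of $1$. Taking $t=1$ gives
$\rho(\cC\cG)\le r+c\,\delta\nu$.

For the lower bound, let $u$ be an eigenvector of $H$ for $\lambda_{\min}(H)$. Then
$\cC\cG_0(uu^*)=r\,uu^*$. The eigenvalues of $\cC\cG_t$ vary continuously with $t$,
so the connected component of $D$ that contains $r$ still contains an eigenvalue at
$t=1$. This component has diameter at most $8M^2c\,\delta\nu$. Therefore
$\rho(\cC\cG)\ge r-8M^2c\,\delta\nu$.

\end{document}
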